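# THE NUMBER OF LINEAR PROGRAMS NEEDED FOR THE EDMUNDSON–MADANSKY BOUNDS

Claude

*Autonomous unpublished manuscript*

Madansky gave two upper bounds for the expected value of a linear program whose right-hand side is random in an $m$-dimensional rectangle: $H^*$ for independent components and $H^+$ for dependent ones. Each uses the solutions of $2^m$ programs. We ask how many are needed if the answer may be as weak as the same bound for the rectangle enlarged $\lambda$ times about its center. The program is assumed solvable for every right-hand side and is examined only through optimal values and dual vectors. Only these solutions are counted. Let $\varphi(r)=\frac12(1+r)\ln(1+r)+\frac12(1-r)\ln(1-r)$. Up to a power of $m$, a deterministic procedure needs exactly $e^{m\varphi(1/\sqrt\lambda)}$ solutions for $H^*$ when the mean is at the center, and exactly $e^{m\varphi(1/\lambda)}$ for $H^+$ at any interior mean. Fractional factorial designs attain both numbers. For $H^*$ no mean has a larger exponent than the center, and random choice lowers the exponent to exactly $\varphi(1/\lambda)$.

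---

In [13] Madansky encloses the "wait-and-see" value of a stochastic linear program between the value at the mean right-hand side and an upper bound formed from the values at the $2^m$ vertices of a rectangle. For independent components this is the weighted average $H^*$, now called the Edmundson–Madansky bound. For dependent components it is a maximum $H^+$ over simplices of vertices (see also [12]).

The number $2^m$ has long been the objection to these bounds. Wallace [16], Birge and Wallace [2], and Birge and Wets [3] gave substitutes whose work is linear in $m$. The first-moment bound of Gassmann and Ziemba [10] needs only $m+1$ points when it is applied to an enclosing simplex. A recent survey is [14]. To our knowledge, it has not been determined how good a bound can be obtained from a given number of linear programs.

We determine this, measuring the loss by an enlargement of the rectangle. For a centered mean and a rectangle twice as wide, about $2^{0.399m}$ programs are necessary and sufficient for $H^*$, and about $2^{0.189m}$ for $H^+$. Thus the bound with the simple formula is, by an exponential factor, the more expensive one to approximate deterministically. Choosing each right-hand side in the light of earlier primal and dual values does not improve these exponents.

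Two lines of work outside stochastic programming are close to ours.

- Brieden et al. [5], Khot and Naor [11], and Eisenbrand et al. [8] study problems such as whether a convex body, known through an oracle, contains a cube. They find that polynomially many questions give a factor of order $\sqrt{m/\ln m}$. Our Lemma 3 is an argument of their kind with the exact exponent.
- Ercan [9] uses codes and the rate-distortion function to find the least exponential support size of a distribution lying *below* a multiple of a product distribution in the convex order. The right-hand inequality in (5) is a statement of that type. An upper bound requires the same points to lie *above* a product distribution as well, and our lower bounds apply to arbitrary adaptive procedures.

We begin with the program

$$Ax+By=b,\qquad x\ge0,\quad y\ge0,\qquad \text{minimize } c'x+f'y .$$

From now on $b$ denotes only the $m$ random components of the right-hand side, any others being fixed. Let $g(b)$ be the optimal value, which is $\min_xC(b,x)$ in the notation of [13]. We assume that $g$ is finite everywhere. It is then the maximum of finitely many affine functions, and every such maximum arises from some program.¹

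¹ Given $\max_k(z_k'b+a_k)$, write the convex hull of the points $(z_k,a_k)$ as $\{\zeta:\zeta'A\le c'\}$ and minimize $c'x$ subject to $Ax=(b,1)$, $x\ge0$. The optimal dual vectors are exactly the affine functions supporting $g$ at $b$.

After a change of origin and scale the rectangle is $I=[-1,1]^m$, with vertex set $V=\{-1,1\}^m$. We suppose that $\theta=Eb$ is interior to $I$. For $s\in I$ let

$$P_s(v)=\prod_j\frac{1+s_jv_j}{2},\qquad v\in V,$$

be the product distribution with mean $s$. For $0\le r\le1$ we have

$$\sum_uP_s(u)P_{ru}(v)=P_{rs}(v).\tag{1}$$

Madansky's bounds for the rectangle $tI$, $t\ge1$, are

$$H_t^*=\sum_{v\in V}P_{\theta/t}(v)\,g(tv),\qquad H_t^+=\max\{Eg(b):b\in tI,\ Eb=\theta\}.$$

The maximum is attained by a distribution on $tV$. The inequality of [12, 13] states that $Eg(b)\le H^*_t$ whenever $b\in tI$ has independent components and mean $\theta$. Both bounds are therefore nondecreasing in $t$, and $H_t^*\le H_t^+$.

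For $\lambda\ge1$, call $U$ a *$\lambda$-approximation* to $H^*$ if

$$H_1^*\le U\le H_\lambda^*,$$

and similarly for $H^+$. Such a $U$ is a valid upper bound. It is at least as good as the one we would have obtained had the ranges of the $b_j$ been overstated by the factor $\lambda$.²

² One might prefer the requirement $H_1^*\le U\le g(\theta)+K(H_1^*-g(\theta))$. The proof of Lemma 3 with $\lambda=1$ shows that a deterministic procedure then needs $2^m$ solutions, however large $K$ is.

A *procedure* knows $m$, $\theta$ and $\lambda$. It submits right-hand sides anywhere in $\mathbb R^m$, one after another. For each it receives a *solution*, consisting of the value of $g$ and a supporting affine function. It must succeed for every program, whichever supporting functions are returned.

Let $N^*$ and $N^+$ be the least worst-case numbers of solutions with which a deterministic procedure finds a $\lambda$-approximation to $H^*$ and to $H^+$. Let $R^*$ and $R^+$ be the corresponding numbers for randomized procedures that succeed with probability at least $2/3$. Other computation is not counted, and methods that inspect the matrices of the program fall outside this model.

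The answers involve the function

$$\varphi(r)=\tfrac12(1+r)\ln(1+r)+\tfrac12(1-r)\ln(1-r)=\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)},\qquad 0\le r\le1 .$$

The series shows that $r^2/2\le\varphi(r)\le r^2\ln2$ and that $\varphi(\sqrt s)$ is convex in $s$. Also

$$\varphi(r)=\sup_{t\ge0}(tr-\ln\cosh t)=\ln2-h\big((1-r)/2\big),$$

where $h$ is the binary entropy in natural units. Convexity of $\varphi$ and the bound $h(p)\le p\ln(e/p)$ give

$$m\varphi(r)-m\varphi(s)\le\tfrac{\alpha}{2}\ln(em)\qquad\text{if }0\le r-s\le\alpha/m,\ \ \alpha\ge2.\tag{2}$$

We use standard facts about entropy from [7] and the inequalities of Hoeffding and Bernstein from [4].

*Lemma 1:* *If $g\ge0=g(\theta)$, $t\ge1$ and $\varepsilon\ge0$, then $(1+\varepsilon)H_t^*\le H^*_{(1+2\varepsilon)t}$.*

*Proof:* Let $b/t$ have distribution $P_{\theta/t}$, and put $\tilde b=\theta+(1+\varepsilon)(b-\theta)$. Convexity gives $(1+\varepsilon)g(b)\le g(\tilde b)$. The vector $\tilde b$ has independent components and mean $\theta$, and it lies in $(1+2\varepsilon)tI$. Hence $Eg(\tilde b)\le H^*_{(1+2\varepsilon)t}$. ∎

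The next two lemmas limit what any procedure can do. The first constructs two programs that give the same answers, as in [1] and [15].

*Lemma 2:* *If $\theta=0$, then $\ln N^*\ge m\varphi(1/\sqrt\lambda)$. For every $\theta$,*

$$\ln N^*\ge\frac1{2\lambda}\sum_j(1-\theta_j^2).$$

*Proof:* Answer each question with the value and tangent plane of $\frac12|b-\theta|^2$, where $|\cdot|$ is Euclidean length. If the points submitted are $\theta+q_1,\dots,\theta+q_n$, put

$$\psi(\xi)=\max_k\left(q_k'\xi-\tfrac12|q_k|^2\right),\qquad g_1(b)=\psi(b-\theta).$$

At every stage the answers are correct for the $g_1$ formed from the points submitted so far. An optimal procedure therefore stops with $1\le n\le N^*$ and returns some $U$.

For $v\in V$ define the affine function

$$\ell_v(b)=\lambda(v-\theta)'(b-\theta)-\psi\big(\lambda(v-\theta)\big).$$

The definition of $\psi$ gives $\ell_v(\theta+q_k)\le\frac12|q_k|^2$ for every $k$. So the same answers are correct for $g_2=\max(g_1,\max_v\ell_v)$. Consequently $U$ is at least $H_1^*$ for $g_2$ and at most $H^*_\lambda$ for $g_1$.

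Let $X$ and $\tilde X$ have distributions $P_\theta$ and $P_{\theta/\lambda}$. Since $g_2(X)\ge\ell_X(X)$, we obtain

$$\lambda\sum_j(1-\theta_j^2)-E\psi\big(\lambda(X-\theta)\big)\le U\le E\psi(\lambda\tilde X-\theta).\tag{3}$$

Let $\xi$ be either of the two arguments of $\psi$ in (3). Its components are independent, have mean zero, and lie in intervals of length $2\lambda$. Hoeffding's lemma gives $Ee^{q'\xi/\lambda^2}\le e^{|q|^2/2\lambda^2}$ for all $q$. Thus $Ee^{\psi(\xi)/\lambda^2}\le n$, and so $E\psi(\xi)\le\lambda^2\ln n$. Substitution in (3) proves the second assertion.

If $\theta=0$, then $X$ and $\tilde X$ are uniform, and (3) gives $E\psi(\lambda X)\ge\lambda m/2$. Let $J$ be the first index attaining the maximum in $\psi(\lambda X)$, and let $Y=E(X\mid J)$. Then

$$E\psi(\lambda X)=E\left(\lambda q_J'Y-\tfrac12|q_J|^2\right)\le\tfrac12\lambda^2E|Y|^2,$$

so that $E|Y|^2\ge m/\lambda$.

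The entropy $m\ln2$ of $X$ is at most the entropy of $J$ plus the sum of the conditional entropies of the $X_j$ given $J$. That is,

$$m\ln 2\le\ln n+\sum_jE\big(\ln2-\varphi(|Y_j|)\big).$$

Since $\varphi(\sqrt s)$ is convex and increasing,

$$\ln n\ge m\varphi\left(\sqrt{E|Y|^2/m}\right)\ge m\varphi(1/\sqrt\lambda).\qquad∎$$

*Lemma 3:* *For every $\theta$, both $R^*$ and $R^+$ are at least $\frac13e^{m\varphi(1/\lambda)}$, and both $N^*$ and $N^+$ are at least $e^{m\varphi(1/\lambda)}$.*

*Proof:* For $0<\eta<m$ and $v\in V$ put

$$g_0(b)=m\max(0,\|b\|_\infty-\lambda),\qquad g_v(b)=\max\big(g_0(b),\,v'b-m+\eta\big).$$

For $g_0$ we have $H_\lambda^*=H_\lambda^+=0$. For $g_v$ we have $H_1^+\ge H_1^*\ge\eta P_\theta(v)>0$. A successful procedure must therefore return $U\le0$ for $g_0$ and $U>0$ for $g_v$.

Say that $b$ *exposes* $v$ if $g_v(b)>g_0(b)$. At any other point the answer for $g_0$ is also correct for $g_v$, and we arrange that it is given. Let $\bar b$ be the point of $\lambda I$ nearest to $b$. Then $v'b\le v'\bar b+g_0(b)$, so exposure requires $v'\bar b>m-\eta$. For uniform $v$ we have $Ee^{tv'\bar b/\lambda}\le\cosh^mt$. Hence one point exposes at most the proportion

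$$p=\exp\left[-m\varphi\big((1-\eta/m)/\lambda\big)\right]$$

of the vertices.

With the same random choices, the runs on $g_0$ and $g_v$ coincide until $v$ is exposed. So the run on $g_0$ must expose each $v$ with probability at least $\frac23-\frac13$, and with certainty in the deterministic case. If $n$ solutions are allowed, averaging over $v$ gives $np\ge\frac13$ and $np\ge1$ respectively. Now let $\eta\to0$. ∎

We turn to procedures that meet these limits. The set $V$ is a group under multiplication of components. A subgroup is a regular fraction of the $2^m$ factorial design, or equivalently a binary linear code. The doubling step in the following proof comes from the theory of covering codes [6].

*Lemma 4:* *For $0<r\le1$ there is a subgroup $F$ of $V$ whose convex hull contains $rI$ and for which $|F|\le600\,m^7e^{m\varphi(r)}$.*

*Proof:* If $r>1-1/m$, take $F=V$ and use (2). Otherwise let $k$ be the least integer of the same parity as $m$ with $k\ge rm+1$. Then $k\le m$ and $k<rm+3$.

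Say that a set $S\subset V$ *covers* $v$ if some $\xi$ in its convex hull has $v_j\xi_j\ge r$ for all $j$. Suppose $S$ covers every vertex. Taking $v$ to be the signs of a vector $a$ shows that $\max_{u\in S}a'u\ge r\sum_j|a_j|$. The convex hull of $S$ then contains $rI$, so it suffices to cover every vertex.

For fixed $v$ and uniform $u\in V$, the probability that $u'v=k$ is

$$p=2^{-m}\binom{m}{(m+k)/2}\ge\frac{e^{-m\varphi(k/m)}}{m+1}.$$

Let $d$ be the least integer with $2^d\ge8m^3/p$. Choose $u^0,\dots,u^d$ independently and uniformly from $V$. The $2^d$ products of $u^0$ with subsets of $u^1,\dots,u^d$ are uniform and pairwise independent.

Let $Z_j$ be the sum of $v_ju_j-r$ over those products $u$ for which $u'v=k$. Given $u'v=k$, the mean of $v_ju_j$ is $k/m\ge r+1/m$. Therefore

$$EZ_j\ge2^dp/m,\qquad\operatorname{Var}Z_j\le4\cdot2^dp,$$

and Chebyshev's inequality gives $\Pr(Z_j\le0)\le1/(2m)$. With probability at least $\frac12$ all the $Z_j$ are positive. The average of the selected products then shows that $v$ is covered by the subgroup generated by $u^0,\dots,u^d$. Hence some subgroup of order at most $2^{d+1}$ covers at least half of $V$.

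If a subgroup $F$ covers $v$, then the subgroup $F\cup wF$ covers both $v$ and $wv$. Suppose $F$ leaves a proportion $\gamma$ uncovered. On the average over $w$, the proportion of $v$ for which both $v$ and $wv$ are uncovered is $\gamma^2$. So $i$ suitable doublings leave at most the proportion $2^{-2^i}$, and nothing is left once $2^i>m$. The least such $i$ has $2^i\le2m$, and by (2),

$$|F|\le2m\cdot2^{d+1}\le64m^4/p\le64m^4(m+1)(em)^{3/2}e^{m\varphi(r)}\le600\,m^7e^{m\varphi(r)}.\qquad∎$$

Let $\theta=0$ and $r=1/\sqrt\lambda$, and let $F$ be any subgroup whose convex hull contains $rI$. For one $v$ in each coset of $F$, choose a distribution $\pi(\cdot\mid v)$ on $F$ with mean $rv$. Extend it to the coset by $\pi(uw\mid vw)=\pi(u\mid v)$ for $w\in F$. Take $X$ uniform on $V$ and draw $u$ from $\pi(\cdot\mid X)$, so that $E(u\mid X)=rX$.

For each $w\in F$, the pair $(Xw,uw)$ has the same distribution as $(X,u)$. Hence $u$ is uniform on $F$, and the product $Xu$ is independent of $u$. Since $EX_ju_j=r$, we have both

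$$E(u\mid X)=rX\qquad\text{and}\qquad E(X\mid u)=ru.\tag{4}$$

Jensen's inequality, applied once to each relation, gives

$$Eg(X)\le Eg(u/r)\le Eg(X/r^2).$$

Together with Lemmas 2 and 4, this establishes the first main result.

*Theorem 1:* *Let $\theta=0$ and $\lambda\ge1$. If $F$ is a subgroup of $V$ whose convex hull contains $I/\sqrt\lambda$, then for every program*

$$H_1^*\le\frac1{|F|}\sum_{u\in F}g(\sqrt\lambda\,u)\le H_\lambda^*.\tag{5}$$

*Moreover*

$$e^{m\varphi(1/\sqrt\lambda)}\le N^*\le600\,m^7e^{m\varphi(1/\sqrt\lambda)}.$$

In particular, the exact value of $H^*_1$ at $\theta=0$ cannot be found deterministically from fewer than $2^m$ solutions.

For $H^+$ the points may be placed at the full distance $\lambda$. Take $F$ from Lemma 4 with $r=1/\lambda$. Let $U$ be the largest expectation of $g$ over distributions on $\lambda F$ with mean $\theta$; this is the bound of [10] for the polytope spanned by $\lambda F$. Each vertex of $I$ is an average of points of $\lambda F$, so $H_1^+\le U$ by convexity. Since $\lambda F\subset\lambda I$, also $U\le H_\lambda^+$. With Lemma 3 we have the following.

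*Theorem 2:* *For every $\theta$ interior to $I$ and every $\lambda\ge1$,*

$$\tfrac13e^{m\varphi(1/\lambda)}\le R^+\le N^+\le600\,m^7e^{m\varphi(1/\lambda)}.$$

It remains to treat $H^*$ when the mean is off center, and by randomized procedures. The symmetry behind (4) is then lost. We choose the points by sampling instead, in the manner of Wyner's covering argument [17]. Sampling reproduces conditional means only approximately, and the next lemma makes them exact. From here on $m\ge2$ and $\rho=1-1/m$.

*Lemma 5:* *Let $\beta^1,\dots,\beta^n\in\mathbb R^m$. For each $z\in V$ let $\pi(k\mid z)$ be probabilities such that*

$$\Big\|\sum_k\pi(k\mid z)\beta^k-z\Big\|_\infty\le\eta\le1/m .$$

*Then there are probabilities $w_k$, not depending on $g$, such that $\sum_kw_k\beta^k/\rho=\theta$,*

$$H_1^*\le\sum_kw_k\,g(\beta^k/\rho),\qquad\text{and}\qquad w_k\le(1+m\eta)^m\sum_zP_{\rho\theta}(z)\pi(k\mid z).$$

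*Proof:* For $s\in I$ put

$$\Delta(s)=\sum_{z,k}P_s(z)\pi(k\mid z)\beta^k-s .$$

This function is continuous, and $\|\Delta(s)\|_\infty\le\eta$. For $v\in V$, the map $s\mapsto\rho v-\Delta(s)$ carries the cube $\|s-\rho v\|_\infty\le\eta$, which lies in $I$, into itself. By Brouwer's theorem it has a fixed point $s(v)$.

The probabilities $w_k(v)=\sum_zP_{s(v)}(z)\pi(k\mid z)$ then satisfy $\sum_kw_k(v)\beta^k/\rho=v$. Put $w_k=\sum_vP_\theta(v)w_k(v)$. The assertion about the mean follows at once, and the bound on $H_1^*$ follows from convexity.

Finally, $1+\rho v_jz_j\ge1/m$, so that $1+s_j(v)z_j\le(1+m\eta)(1+\rho v_jz_j)$. Thus $P_{s(v)}\le(1+m\eta)^mP_{\rho v}$, and (1) gives the bound on $w_k$. ∎

Fix $0<r<1$ and $\tau>0$. Write $D(\cdot\|\cdot)$ for relative entropy. For $a\in rI$ and $u,v\in V$ put $D_a(u)=D(P_{ru}\|P_a)$ and

$$T_a(u,v)=\begin{cases}P_{ru}(v)&\text{if }P_{ru}(v)\le e^{D_a(u)+\tau}P_a(v),\\0&\text{otherwise.}\end{cases}$$

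Note that $D_0(u)=m\varphi(r)$.

*Lemma 6:* *For all $a\in rI$, $u\in V$, and $s$ interior to $I$,*

$$\sum_vT_a(u,v)\ge1-e^{-\tau^2/(8mr^2)}\qquad\text{and}\qquad\sum_uP_s(u)e^{D_{rs}(u)}\le e^{m\varphi(r)}.$$

*Proof:* Under $P_{ru}$, the variable $\ln(P_{ru}(v)/P_a(v))$ has mean $D_a(u)$ and is a sum of $m$ independent terms. The $j$th term equals $\ln\frac{1+r}{1+a_ju_j}\ge0$ with probability $(1+r)/2$, and $\ln\frac{1-r}{1-a_ju_j}\le0$ otherwise. These values differ by at most $4\operatorname{artanh}r$. So the variance of the term is at most $4(1-r^2)\operatorname{artanh}^2r\le4r^2$.

The larger value is the more probable one, so exponential tilting with a parameter $t\ge0$ cannot increase the variance. The cumulant generating function of the centered sum is therefore at most $2mr^2t^2$ for $t\ge0$. Chernoff's bound gives the first inequality.

Both sides of the second inequality are products over $j$, so we may take one coordinate. Call the left side $Z$, and define $\tilde s$ by $P_{\tilde s}(u)=P_s(u)e^{D_{rs}(u)}/Z$. Then

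$$\begin{aligned}\ln Z&=\sum_uP_{\tilde s}(u)D_{rs}(u)-D(P_{\tilde s}\|P_s)\\&=\varphi(r)-\varphi(r|\tilde s|)+D(P_{r\tilde s}\|P_{rs})-D(P_{\tilde s}\|P_s).\end{aligned}$$

By (1) and the data-processing inequality, the last difference is not positive. Hence $\ln Z\le\varphi(r)$. ∎

*Theorem 3:* *There is an absolute constant $K$ such that, for $m\ge2$, $\lambda\ge1$, and every $\theta$ interior to $I$,*

$$\frac1{2\lambda}\sum_j(1-\theta_j^2)\le\ln N^*\le\left(\sqrt{m\varphi(1/\sqrt\lambda)}+K\sqrt{\ln m}\right)^2,$$

$$m\varphi(1/\lambda)-\ln3\le\ln R^*\le\left(\sqrt{m\varphi(1/\lambda)}+K\sqrt{\ln m}\right)^2.$$

*The upper bound on $N^*$ is achieved by the expectation of $g$ under a finite distribution that does not depend on $g$. The upper bound on $R^*$ is achieved by a procedure whose answer, possibly $+\infty$, is never below $H_1^*$.*

*Proof:* The lower bounds are Lemmas 2 and 3.

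For the upper bounds we may assume $\lambda\le m$. Indeed, an $m$-approximation serves for every larger $\lambda$, and $m\varphi(1/\sqrt m)\le\ln2$. Put $\kappa=(1+6/m)/\rho$, so that $1-1/\kappa\le7/m$. If $\lambda\le\kappa$, then (2) shows that we can afford $H_1^*$ itself. Suppose then that $\kappa<\lambda\le m$.

Take $r=\sqrt{\kappa/\lambda}$ for the deterministic procedure and $r=\kappa/\lambda$ for the randomized one. By (2), $m\varphi(r)$ exceeds $m\varphi(1/\sqrt\lambda)$, respectively $m\varphi(1/\lambda)$, by $O(\ln m)$. Set

$$\delta=\frac1{24m^4},\qquad\tau=\sqrt{8mr^2\ln(1/\delta)},\qquad M=2e^{m\varphi(r)+\tau},\qquad n=\lceil12mM/\delta^2\rceil .$$

Since $r^2\le2\varphi(r)$, we have $\ln(8mn)\le\big(\sqrt{m\varphi(r)}+O(\sqrt{\ln m})\big)^2$. It therefore suffices to use at most $8mn$ solutions.

Put $s=r\rho\theta$, $a=rs$, and $Z=\sum_uP_s(u)e^{D_a(u)}$. Draw $u^1,\dots,u^n$ independently from the distribution

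$$q(u)=\tfrac12\,2^{-m}+\tfrac12P_s(u)e^{D_a(u)}/Z .$$

Consider the $(m+2)2^m$ functions of $u$

$$\frac{T_0(z,u)}{q(u)},\qquad\frac{u_jT_0(z,u)}{q(u)},\qquad\frac{P_s(u)T_a(u,v)}{q(u)P_a(v)}\qquad(z,v\in V,\ 1\le j\le m).$$

By the definition of $T$ and Lemma 6, each is at most $M$ in absolute value. Each has mean absolute value at most $1$, by (1) in the third case. Each therefore has variance at most $M$. By Bernstein's inequality, its sample mean differs from its expectation by more than $\delta$ with probability at most

$$2\exp\left(-\frac{n\delta^2}{2M+4M\delta/3}\right)\le2e^{-4m}.$$

Call the sample *good* if none of these deviations occurs. It fails to be good with probability at most $2(m+2)2^me^{-4m}\le1/(4m)$.

Lemma 6 shows that the first function has expectation in $[1-\delta,1]$, and that the second has expectation within $\delta$ of $rz_j$. For a good sample, let $\sigma(z)\in[1-2\delta,1+\delta]$ be the sample mean of the first function, and put

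$$\pi(k\mid z)=\frac{T_0(z,u^k)}{n\,q(u^k)\,\sigma(z)} .$$

These are probabilities. They satisfy

$$\Big\|\sum_k\pi(k\mid z)u^k-rz\Big\|_\infty\le5\delta,\qquad\sum_zP_{\rho\theta}(z)\pi(k\mid z)\le\frac{P_s(u^k)}{(1-2\delta)\,n\,q(u^k)},\tag{6}$$

the second relation by (1). We shall apply Lemma 5 with $\eta=7m\delta$, for which

$$\frac{(1+m\eta)^m(1+\delta)}{(1-2\delta)(1-\delta)}\le e^{7m^3\delta+5\delta}\le1+\frac1m.\tag{7}$$

The distributions supplied by Lemma 5 have mean $\theta$. In comparing their expectations with $H_\lambda^*$ we may therefore subtract a supporting affine function and assume $g\ge0=g(\theta)$. Put $t=\lambda/(1+6/m)$, so that $t\ge1$.

In the deterministic case $t=1/(\rho r^2)$ and $a=\theta/t$. Fix a good sample. Let $\bar T(u,\cdot)$ be $T_a(u,\cdot)$ normalized to total mass one, and put

$$\beta^k=r^{-2}\sum_v\bar T(u^k,v)\,v .$$

The distribution $\bar T(u,\cdot)$ is $P_{ru}$ conditioned on an event of probability at least $1-\delta$. Its mean is therefore within $2\delta$ of $ru$ in each coordinate. By (6), the error in the hypothesis of Lemma 5 is at most $7\delta/r^2\le\eta$. That lemma gives $U=\sum_kw_kg(\beta^k/\rho)\ge H_1^*$.

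On the other hand, convexity, (6), the bound $1+\delta$ on the sample mean of the third function, and (7) give

$$U\le\sum_v\sum_kw_k\bar T(u^k,v)\,g(tv)\le\Big(1+\frac1m\Big)\sum_vP_a(v)\,g(tv)=\Big(1+\frac1m\Big)H_t^* .$$

By Lemma 1 this is at most $H_\lambda^*$.

In the randomized case $t=1/(\rho r)$ and $s=\theta/t$. Draw a sample, and put $U=+\infty$ if it is not good. Otherwise apply Lemma 5 with $\beta^k=u^k/r$, the error being at most $5\delta/r\le\eta$. We obtain $U=\sum_kw_kg(tu^k)\ge H_1^*$. By (6) and (7), $U\le(1+1/m)W$, where

$$W=\frac1n\sum_k\frac{P_s(u^k)}{q(u^k)}\,g(tu^k).$$

Over all samples, $W\ge0$ and $EW=H_t^*$. By Markov's inequality, $W\le(1+1/m)H_t^*$ with probability at least $1/(m+1)$. Hence, with probability at least $1/(m+1)-1/(4m)\ge1/(4m)$, the sample is good and

$$U\le(1+3/m)H_t^*\le H_\lambda^*,$$

again by Lemma 1. The least of $8m$ independent values of $U$ exceeds $H_\lambda^*$ with probability at most $e^{-2}<\frac13$. ∎

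For fixed $\lambda$, Theorems 1 and 3 give, as $m\to\infty$,

$$\frac1m\max_\theta\ln N^*\to\varphi(1/\sqrt\lambda),\qquad\frac1m\ln R^*\to\varphi(1/\lambda).$$

The second limit is uniform in $\theta$. We have not found the exact exponent of $N^*$ at a given off-center mean. Theorem 3 shows that it is of order $1/\lambda$ as long as the $|\theta_j|$ stay away from $1$. We also give no efficient construction of the optimal points and weights, although they need only be found once for given $m$, $\theta$ and $\lambda$.

Because the deterministic points $b^k$ and weights $w_k$ do not depend on $g$, they serve in the "here-and-now" problem as well. Let $C(b,x)$ be the total cost after the best second-stage decision, and suppose it is finite for every $b$ and every admissible $x$. Apply Theorem 3 to each function $C(\cdot,x)$ and minimize over $x$. For $b\in I$ with independent components and mean $\theta$, this gives

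$$\min_xEC(b,x)\le\min_x\sum_kw_kC(b^k,x)\le\min_x\sum_{v\in V}P_{\theta/\lambda}(v)\,C(\lambda v,x).$$

The middle term is a single linear program with one second-stage block for each point $b^k$.

As an illustration, take $m=7$, $\theta=0$, and the pooled shortage $g(b)=\max(0,b_1+\dots+b_7)$. Let $F$ be the Hamming code of 16 points. A vertex $v\notin F$ differs from one point of $F$ in a single coordinate. It differs from three other points of $F$ in disjoint pairs of the remaining coordinates. The average of these four points is $v/2$. Since also $F=-F$, the convex hull of $F$ contains $I/2$, and (5) holds with $\lambda=4$.

The coordinate sums on $F$ are $\pm7$, once each, and $\pm1$, seven times each. So (5) reads

$$\tfrac{35}{32}\le\tfrac74\le\tfrac{35}8 .$$

The 16 points $2u$ give the bound $7/4$, where all 128 vertices give $35/32$. The 14 points at distance 7 along the axes give $7/2$. The average of $g$ over $F$ without magnification is $7/8$, which is below $H_1^*$.

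The points on the axes are the extreme case of a simple scheme for $\theta=0$. If $\lambda$ is an integer dividing $m$, split the coordinates into $\lambda$ equal blocks and choose one block at random. Put independent values $\pm\lambda$ on that block and zero elsewhere. Two applications of Jensen's inequality show that this gives a $\lambda$-approximation to $H^*$, with $\lambda2^{m/\lambda}$ points. The limits of $m^{-1}\log_2(\text{number of programs})$ at $\theta=0$ compare as follows.

| $\lambda$ | blocks | $N^*$ | $N^+$, $R^+$, $R^*$ |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 2 | 0.500 | 0.399 | 0.189 |
| 4 | 0.250 | 0.189 | 0.046 |
| 10 | 0.100 | 0.073 | 0.007 |

For every $\lambda>1$ the exponent of the block scheme is too large, but by a factor of at most $2\ln2$.

Since $\varphi(r)$ is of order $r^2$, the three theorems also settle what a polynomial number of programs can accomplish. At $\theta=0$, the number $N^*$ is bounded by a power of $m$ exactly when $\lambda$ is at least a constant multiple of $m/\ln m$. The $2m$ points on the axes, for which $\lambda=m$, are thus within a logarithmic factor of the best possible with polynomially many programs. For $N^+$, $R^+$ and $R^*$ the threshold is $\sqrt{m/\ln m}$, at every interior mean. To do substantially better one must use more about the program than its optimal values and dual vectors.
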